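\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\head}[1]{\medskip\underline{\emph{#1:}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\CP}{\mathsf{CP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{\bf Convex Optimization of Dispatch, Pricing, and Repositioning in Ride-Hailing Systems, with Guarantees for Every Fleet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time that a ride-hailing car needs to reach a passenger depends on how many cars are available nearby. Kleywegt and Shao showed that a fluid pricing and repositioning problem with this feature can be solved by a conic program. Their theorem assumes logit demand and dispatch of the nearest idle car in the passenger's own zone. We give an exact convex reformulation, solvable in polynomial time, for arbitrary demand, dispatch across zones, and dispatch of cars in the middle of a repositioning trip. Their theorem is a special case. We then show that the same program nearly solves the stochastic control problem. Suppose that cars may drive any route empty. For every fleet size $N$, an explicit policy earns within $O(\sqrt N)$ of the optimal total profit rate for arbitrary demand, and within an explicit constant independent of $N$ for logit demand. Relative to the fluid bound, both orders are best possible. In the model of Kleywegt and Shao the loss is bounded without any added assumption.
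\end{abstract}

\section{Introduction}\label{sec:intro}

A ride-hailing platform spends the time of its cars through three decisions:
\begin{enumerate}
\item Dispatch determines which car goes to a passenger, and hence the en-route time that the car spends before the pickup.
\item Pricing determines which passengers travel, and hence where cars become free.
\item Repositioning moves free cars to places where they are more useful.
\end{enumerate}
Each decision changes the density of available cars, and that density determines the en-route times of later requests. Because of this feedback, even the deterministic steady-state problem is not convex in its natural variables.

\subsection{The Conic Reformulation and Its Scope}

\citet{KS} model the feedback on a network of zones. They divide pickup distances into classes, whose probabilities depend on the number of idle cars in the zone. Their main result (Theorem~3.1 there) is that every optimal solution of a certain exponential cone program yields an optimal solution of the nonconvex fluid problem.

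That result has four limitations. First, demand is logit. Second, the classes are ordered: a nearer car is faster, no more costly, and more attractive. Third, a passenger is served by an idle car in the same zone. Their extension counts repositioning cars as supply in the destination zone, but, as they note, its flow equations omit the removal of those cars by dispatch. They exclude dispatch in the origin zone because of its effect on tractability. Fourth, the theorem concerns only the fluid problem, and the evidence about the stochastic system comes from simulation.

\subsection{A General Model and Its Guarantees}

We remove these four limitations. In our model a car moves on an arbitrary finite set of states, and a request may find cars within range in any of those states. The platform chooses which of them to offer, and at what price. Willingness to pay has an arbitrary distribution with finite mean.

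Theorem~\ref{thm:main} shows that the fluid problem is equivalent to a convex program that can be solved in polynomial time. Theorem~\ref{thm:near} shows that, on the networks of \citet{KS}, it is optimal to choose the nearest car. This recovers their theorem and extends it beyond logit demand.

Let $\gamma^*$ be the fluid profit per car. No policy for $N$ cars earns more than $N\gamma^*$. Theorems~\ref{thm:finite} and~\ref{thm:finite-near} give policies that nearly attain this bound. To describe them, let $\eps$ be the coverage of one car. In a zone model this is the area within pickup range of the car divided by the area of the zone, and it is of order $1/N$ in the fluid scaling. Suppose that the objective is revenue and that cars may drive any route empty. Then our policy earns at least
\[
(1-\sqrt{\eps})\,N\gamma^*
\]
on every network, for every demand distribution and every $N$. In the logit model of \citet{KS} the factor improves to $1-2A\eps$, where $A$ is the larger of $2$ and the largest logit intercept. These bounds involve no mixing time and need no stability or nondegeneracy condition. The policies adjust offers and prices so that the cars move independently of one another, which makes the stationary distribution explicit.

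Theorem~\ref{thm:limits} shows that the orders $\sqrt N$ and $1$ of the total loss cannot be improved. It also shows that the general fluid problem becomes NP-hard if the choice of car is taken away from the platform.

\subsection{Related Literature}

\head{En-Route Time} The dependence of pickup times on idle supply is studied for a single region by \citet{Arnott}, \citet{Castillo}, \citet{Besbes} and \citet{XuYan}. \citet{Li} study matching radii in a network equilibrium of drivers. The closest work is \citet{KS}. From it we take the Poisson description of nearby cars, prices that depend on the pickup class, and the idea of relaxing the pickup equations to convex inequalities.

\head{Polymatroids and Priority Lists} The description of feasible allocation probabilities by one inequality per subset goes back to \citet{Edmonds} and \citet{Border}. The inequalities that we use appear, with fixed exponents, in the linear program of \citet{HS} for online matching, and the method of separating them by sorting is theirs. \citet{Arnosti} use related constraints to obtain priority policies for matching with abandonment. Here the exponents are decision variables, and the constraints are jointly convex in supply and dispatch. Replacing a revenue curve by its concave envelope is the ironing idea of \citet{Myerson}.

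\head{Guarantees for a Finite Fleet} For networks without en-route time, \citet{Braverman} prove that fluid-based routing is asymptotically optimal, and \citet{BFL} use product-form distributions to bound the loss of a finite fleet. \citet{ES} find the tight ratio of static to dynamic pricing, which is at least $N/(N+\min\{N-1,\sqrt{NL}\})$ with $L$ locations. \citet{CLJ} show in a finite-horizon model that static prices lose order $\sqrt N$ and that dynamic prices do better. \citet{Hong26} obtain bounded total loss for a class of Markov decision processes coupled by budget constraints. These results concern different models from ours, in which the number of available cars changes both the demand and the duration of service. Our use of simulated twins follows an idea of \citet{Hong23}, and our $\sqrt N$ lower bound uses the instability mechanism of \citet{Hong24}.

\section{Model}\label{sec:model}

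\head{Network Primitives} There are $N$ cars and a finite set $\mathcal S$ of car states. The configuration $n=(n_s)$ records the number of cars in each state. A car changes state in three ways:
\begin{enumerate}
\item \emph{Timed transitions.} A car in state $s$ passes to state $s'$ at rate $\mu_{ss'}\ge0$.
\item \emph{Moves.} For each $m$ in a finite set, the platform may instantly transfer a car from $s(m)$ to $t(m)$ at cost $\psi_m\ge0$. Starting a repositioning trip is a move.
\item \emph{Dispatches.} Requests of finitely many types $r$ arrive in independent Poisson streams of rates $N\lambda_r>0$. Type $r$ has its own finite set $\cO_r$ of \emph{options}. An accepted offer of option $o$ transfers a car from $s(o)$ to $t(o)$ at cost $\phi_o\ge0$.
\end{enumerate}
We assume that these three kinds of arcs together form a strongly connected graph on $\mathcal S$. We write $\lambda_o=\lambda_r$ for $o\in\cO_r$.

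Each option has a weight $\kappa_o>0$. When a request arrives, its options are available independently, option $o$ with probability $1-\exp(-\kappa_o n_{s(o)}/N)$. The coverage $\eps$ is defined by
\[
\kappa:=\max_{r,s}\sum_{o\in\cO_r:\,s(o)=s}\kappa_o,\qquad \eps:=\kappa/N .
\]

A passenger accepts option $o$ at price $x\in\mathbb R$ if her willingness to pay is at least $x$, an event of probability $P_o(x)$. Willingness to pay may have any distribution with finite mean. Declining a request counts as quoting the price $\infty$. Demand is \emph{logit} if $P_o(x)=1/(1+e^{\beta_ox-\alpha_o})$ with $\beta_o>0$ for every $o$. In that case we put $A:=\max\{2,\max_o\alpha_o\}$.

\head{Policies and Objective} The platform sees the available options and offers at most one of them. A policy may randomize, use the history, and choose the initial configuration. It must make finitely many moves in expectation on bounded time intervals. Let $V_N$ be the supremum, over policies, of the lower limit of expected profit per unit time.

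\head{The Nearest-Car Model} The network of \citet{KS} is the following instance. Zone $i$ has area $\sigma_i$ and an idle state, also written $i$. A request type is a pair of zones $(i,j)$. Its options are the distance classes $k=1,\dots,K_i$, with
\[
\kappa_{ijk}=\omega(\delta_k^2-\delta_{k-1}^2)/\sigma_i,\qquad 0=\delta_0<\delta_1<\cdots .
\]
Here $\omega$ is the area of the unit ball, and the pickup radii with $N$ cars are $\delta_k/\sqrt N$. A dispatched car leaves idle state $i$, spends an exponential en-route time of rate $\nu_k$ and an exponential on-trip time of rate $\mu_{ij}$, and becomes idle in $j$. Idle cars can reposition along the arcs of a strongly connected graph of zones, at cost $\psi_{ij}$ and with exponential travel times of rate $\widetilde\mu_{ij}$. The classes are ordered:
\[
\nu_k>\nu_{k+1},\qquad \phi_{ijk}\le\phi_{ij,k+1},\qquad P_{ijk}(x)\ge P_{ij,k+1}(x)\quad\text{for all }x .
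\]
The platform observes, and may offer, only the smallest available class. We call this the \emph{nearest-car model} and denote its optimal profit by $V_N^{\rm near}$. Clearly $V_N^{\rm near}\le V_N$. The \emph{original model} is the case treated by \citet{KS}: demand is logit, $\alpha_{ijk}$ is strictly decreasing in $k$, and $\beta_{ijk}=\beta_{ij}$.

\begin{remark}
To allow dispatch across zones, give a request one option for each nearby zone and distance class. To allow dispatch during repositioning, represent a route by a path of states, one for each zone crossed, and attach options to those states. A dispatched car then leaves its route, and the flow equations record this exactly. Further states can represent phase-type travel times or battery levels. As in \citet{KS}, availability is drawn afresh for each request, so the model does not track exact positions.
\end{remark}

\section{Fluid-based Optimization Problems}\label{sec:fluid}

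In this section we state the fluid problem and its convex reformulation. All proofs are in the appendix.

\head{Fluid Problem} Let $a_s$ be the fraction of cars in state $s$, and let $y_m$ be the rate of move $m$ per car. Put $w_o=\kappa_oa_{s(o)}$. An \emph{offer rule} maps a request type and its set of available options to a random option and price. Suppose that options are available independently with probabilities $1-e^{-w_o}$. The rule then determines the probability $z_o$ that a request of the relevant type is served by $o$, and the expected fare $u_o$ that it pays through $o$. With $\one_s$ denoting a unit vector, the fluid problem is
\begin{align}
\max_{a,\,y,\,\text{rule}}\quad&\sum_o\lambda_o(u_o-\phi_oz_o)-\sum_m\psi_my_m\tag{$\FP$}\\
\text{s.t.}\quad&\sum_{s,s'}\mu_{ss'}a_s(\one_{s'}-\one_s)+\sum_my_m(\one_{t(m)}-\one_{s(m)})+\sum_o\lambda_oz_o(\one_{t(o)}-\one_{s(o)})=0,\label{eq:balance}\\
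&\sum_sa_s=1,\qquad a,y\ge0.\label{eq:mass}
\end{align}
Denote its value by $\gamma^*$. In the original model, the rules that offer the nearest class at a fixed price give problem $\FP_1$ of \citet{KS}.

\head{Convex Reformulation} Let $R_o(p)$ be the supremum of the expected fare over random prices that are accepted with total probability $p$. It is $-\infty$ if there is no such price. For a set $T$ of options write $w(T)=\sum_{o\in T}w_o$, and likewise for other vectors. Define
\[
\cQ_r(w):=\big\{q\in\mathbb R_+^{\cO_r}\ :\ q(T)\le1-e^{-w(T)}\ \text{ for all }T\subseteq\cO_r\big\}.
\]
The variable $q_o$ represents the probability of offering $o$. Consider
\begin{align}
\max_{a,y,q,z}\quad&\sum_o\lambda_o\big(q_oR_o(z_o/q_o)-\phi_oz_o\big)-\sum_m\psi_my_m\tag{$\CP$}\\
\text{s.t.}\quad&q(T)+\exp\Big(-\sum_{o\in T}\kappa_oa_{s(o)}\Big)\le1\qquad\text{for all $r$ and }T\subseteq\cO_r,\label{eq:subset}\\
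&0\le z\le q,\qquad \eqref{eq:balance},\qquad\eqref{eq:mass}.\nonumber
\end{align}
We write $p_o=z_o/q_o$, with $p_o=0$ if $q_o=0$. The function $R_o$ is concave, so $\CP$ is a convex program. A \emph{priority list} is an ordered subset of $\cO_r$. To use it is to offer its first available option.

\begin{theorem}\label{thm:main}
For every instance of the general model, the following hold.
\begin{enumerate}
\item[(i)] $\CP$ attains its optimum, and its value is $\gamma^*$. Every optimal solution gives an optimal solution of $\FP$ with the same $a,y,z$. The offer rule draws one of at most $|\cO_r|+1$ priority lists for type $r$, and one of at most two prices for each option. For logit demand there is a single price,
\[
x_o=\frac1{\beta_o}\Big(\alpha_o+\ln\frac{1-p_o}{p_o}\Big).
\]
\item[(ii)] For $\eta\in(0,1)$, a feasible solution of $\CP$ with value at least $\gamma^*-\eta$, together with its lists, can be computed in a number of operations polynomial in the size of the instance and $\ln(1/\eta)$.
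\item[(iii)] $V_N\le N\gamma^*$ for every $N$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (ii) we count real arithmetic operations, evaluations of elementary functions, and evaluations of $R_o$ with a supergradient. The size of an instance is the binary length of its graph, of the rational data $\lambda,\mu,\kappa_o,\phi,\psi$, and of an integer bound on all $|R_o|$ over $[0,3/4]$.
\end{remark}

\head{Nearest-Car Dispatch} In the nearest-car model, let $\CP'$ be the program obtained by keeping \eqref{eq:subset} only for the sets of classes $\{1,\dots,k\}$. It has one such constraint per option.

\begin{theorem}\label{thm:near}
In the nearest-car model, $\CP'$ has value $\gamma^*$, and $\CP$ and $\CP'$ have a common optimal solution with
\begin{equation}\label{eq:tight}
\sum_{l\le k}q_{ijl}=1-\exp(-\omega\delta_k^2a_i/\sigma_i)\qquad\text{for all }i,j,k .
\end{equation}
Thus offering the nearest car is optimal in $\FP$. In the original model, every optimal solution of $\CP'$ satisfies \eqref{eq:tight} and has $0<p_o<1$ whenever $q_o>0$.
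\end{theorem}

\begin{remark}
In the original model, the conic program of \citet{KS} is $\CP'$ in hypograph form, with the extra requirement that $q_{ijk}$ not depend on $j$. By \eqref{eq:tight} this requirement holds at every optimum. The last sentence of Theorem~\ref{thm:near} therefore gives their Theorem~3.1.
\end{remark}

\section{A State-dependent Dispatch and Pricing Policy}\label{sec:policy}

In this section we turn a solution of $\CP$ into a policy for $N$ cars. Fix an optimal solution $(a,y,q,z)$. By cancelling cycles we may assume that the support of $y$ is acyclic. Put
\[
v_o:=R_o(p_o),\qquad G:=\sum_o\lambda_oq_ov_o,\qquad M:=\sum_r\lambda_r\max_{o\in\cO_r}v_o .
\]
Thus $G$ is the fluid fare revenue per car, and $G=\gamma^*$ when all costs are zero. We begin with the assumption that a car can make any trip without its passenger:
\begin{enumerate}
\item[(E)] For each option with $t(o)\ne s(o)$, there is a move from $s(o)$ to $t(o)$ of cost at most $\phi_o$.
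\end{enumerate}
We call this move an \emph{empty run} along $o$. If $t(o)=s(o)$, an empty run needs no move and costs nothing.

\head{Independent Cars} The \emph{reference chain} describes one car. In state $s$ the car makes its timed transitions, and it departs along each option $o$ with $s(o)=s$ at rate $\lambda_oz_o/a_s$. Whenever it enters a state $s$, it is at once sent along a move $m$ with $s(m)=s$ with probability $y_m/I_s$, where $I_s$ is the total flow into $s$ in \eqref{eq:balance}. With the remaining probability it comes to rest in $s$.

We make every car follow this chain. In configuration $n$, put $W_o=\kappa_on_{s(o)}/N$. Departures along $o$ must then occur at total rate $N\lambda_oz_oW_o/w_o$. Call an offer rule \emph{admissible} at $n$ if it serves a request through $o$ with probability at most $z_oW_o/w_o$, and never offers an option with $w_o=0$. The policy uses an admissible rule and supplies the missing departure rate by empty runs. Each departing car is chosen uniformly from its state. Initially the cars are independent with distribution $a$.

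\head{Offers for Arbitrary Demand} Keep the fluid prices. For type $r$, choose offer probabilities $q'$ in
\begin{equation}\label{eq:box}
\big\{q'\in\cQ_r(W)\ :\ q'_o\le q_oW_o/w_o\ \text{ for all }o\big\}
\end{equation}
greedily, raising each coordinate as far as possible in decreasing order of $v_o$. By Lemma~\ref{lem:lists}, a random priority list realizes $q'$. This rule is admissible.

\head{Offers for Logit Demand} Keep the fluid lists and adjust the prices. For an option $o$ on a list $\pi$, let $T_o$ be the set of its predecessors. The list offers $o$ with probability
\[
q^\pi_o(W)=e^{-W(T_o)}(1-e^{-W_o}).
\]
Let $\vartheta_o$ be the mean of the density proportional to $e^{-\theta w_o}$ on $0\le\theta\le1$, and put
\begin{equation}\label{eq:D}
\zeta_o:=w(T_o)+\vartheta_ow_o,\qquad D_o:=W(T_o)+\vartheta_oW_o-\zeta_o .
\end{equation}
The number $D_o$ measures the excess of cars that compete with a car offered through $o$.

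Draw $\pi$ as in the fluid solution. Decline some requests, so that the probability of offering $o$ given $\pi$ becomes exactly $q_o^\pi(w)(W_o/w_o)e^{-D_o}$. Lemma~\ref{lem:moments} shows that this is possible. Quote the price whose acceptance probability is
\[
p_o\exp\big(\min\{D_o,(1-p_o)/2\}\big)<1 .
\]
This rule is also admissible.

\begin{theorem}\label{thm:finite}
Assume (E). For every $N\ge1$, the policy above earns at least
\begin{enumerate}
\item[(i)] $N\gamma^*-\sqrt{\kappa N}\,G$ for arbitrary demand;
\item[(ii)] $N\gamma^*-2A\kappa M$ for logit demand.
\end{enumerate}
\end{theorem}

\head{Nearest-Car Dispatch} The nearest-car model allows neither a choice of class nor empty runs. In that model we use the solution in Theorem~\ref{thm:near}, run the policy on a simulated fleet, and let each real car follow a simulated twin. The construction is given in Lemma~\ref{lem:twins}. The counterpart of (E) is:
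\begin{enumerate}
\item[(E$'$)] For each request type $(i,j)$ with $i\ne j$, repositioning from $i$ to $j$ is allowed, $\widetilde\mu_{ij}\ge\mu_{ij}$, and $\psi_{ij}\le\phi_{ij1}$.
\end{enumerate}
Let $G_i$ be the part of $G$ earned on requests from zone $i$, and let $\kappa^{(i)}=\omega\delta_{K_i}^2/\sigma_i$.

\begin{theorem}\label{thm:finite-near}
For every $N\ge1$, the profit of the resulting nearest-car policy falls short of $N\gamma^*$, and hence of $V_N^{\rm near}$, by at most
\begin{enumerate}
\item[(i)] $\sqrt{\kappa N}\,G$, in the nearest-car model under (E$'$);
\item[(ii)] $A\sum_{i:\,a_i>0}G_i\min\{2\kappa^{(i)},\,5/a_i\}$, in the original model under (E$'$);
\item[(iii)] a constant independent of $N$, in every instance of the original model.
\end{enumerate}
In (ii) and (iii), some deterministic stationary policy with finite prices does at least as well from every initial configuration.
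\end{theorem}

\begin{remark}
The bound in (ii) charges zone $i$ at most the fraction $5A/(Na_i)$ of its fluid revenue, where $Na_i$ is the number of idle cars planned for the zone. This fraction does not otherwise involve the pickup radii. It therefore also applies when the radii are not scaled with the fleet size.
\end{remark}

\section{Limits of the Results}\label{sec:limits}

In this section we show that the two orders of loss are sharp, and that the choice of car cannot be dropped from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:limits}
\begin{enumerate}
\item[(i)] There are an instance with two car states that satisfies (E) and a constant $c>0$ such that $N\gamma^*-V_N\ge c\sqrt N$ for all $N\ge4$.
\item[(ii)] There are an instance of the original model with one zone and a constant $c>0$ such that $N\gamma^*-V_N\ge c$ for all $N\ge1$.
\item[(iii)] Suppose that each request type comes with a priority list that the platform must use. Then it is NP-hard to compute the value of $\FP$ to within $1/4$, even with two options per type.
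\end{enumerate}
\end{theorem}

\begin{remark}
Parts (i) and (ii) concern the distance from the fluid bound. They do not rule out policies that are closer to $V_N$ than ours. We do not claim that the numerical constants in Section~\ref{sec:policy} are optimal.
\end{remark}

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We first describe what prices can achieve, and then what dispatch can achieve.

\begin{lemma}\label{lem:R}
The function $R_o$ is concave, bounded above, and upper semicontinuous on $[0,1]$. It is finite on $[0,1)$, and $R_o(0)=0$. Each finite value is attained by a random price with at most two values. For logit demand, $R_o(p)=p\big(\alpha_o+\ln((1-p)/p)\big)/\beta_o$, which is strictly concave on $[0,1)$ and is attained by one price.
\end{lemma}

\begin{proof}
Drop the index $o$. Mixing random prices gives concavity, and $R(0)=0$ is immediate. The finite mean implies that $xP(x)$ is bounded above and tends to $0$ as $x\to\infty$. Since $P(x)\to1$ as $x\to-\infty$, $R$ is finite on $[0,1)$.

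Take random prices whose acceptance probabilities tend to $p$ and whose expected fares tend to a finite $v$. By Carath\'eodory's theorem we may assume that each has three values. Pass to a subsequence on which the three weights, the three acceptance probabilities, and the three prices converge, the last in $[-\infty,\infty]$. A price that tends to $-\infty$ has vanishing weight, because $v$ is finite, and it contributes a nonpositive fare. A price that tends to $\infty$ acts in the limit as a refusal. If a price tends to a finite $x$, its acceptance probability tends to some $p'\le P(x)$, since $P$ is upper semicontinuous. Its fare tends to $xp'$, and a mixture of $x$ and $\infty$ achieves both limits.

Hence a finitely supported price has acceptance probability $p$ and fare at least $v$. This proves semicontinuity and attainment. On a fixed support, the best weights solve a linear program with two equations, so two prices suffice. For logit demand the stated formula is the fare of a single price. Its second derivative is $-1/(\beta p(1-p)^2)<0$, so mixing does not help.
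\end{proof}

\begin{lemma}\label{lem:lists}
Every $q\in\cQ_r(w)$ is a convex combination of at most $|\cO_r|+1$ vectors $q^\pi(w)$, for lists $\pi$ contained in the support of $q$. The combination can be found in polynomially many operations. For any $q\ge0$, a violated constraint of $\cQ_r(w)$, if there is one, can be found by sorting.
\end{lemma}

\begin{proof}
An option with $w_o=0$ must have $q_o=0$, and after checking this we discard it. Each $q^\pi(w)$ lies in $\cQ_r(w)$, because an option in $T$ can be offered only if one is available.

For $q\ge0$, let $\pi$ list the support of $q$ in decreasing order of $q_o/w_o$. Let $T$ maximize $q(T)+e^{-w(T)}$, and put $\theta=e^{-w(T)}$. Adding or deleting one option gives
\[
q_o\le\theta(1-e^{-w_o})<\theta w_o\quad(o\notin T),\qquad q_o\ge\theta(e^{w_o}-1)>\theta w_o\quad(o\in T).
\]
Thus every maximizer is a prefix of $\pi$, which proves the last claim.

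If $q\in\cQ_r(w)$, every tight set is a maximizer. The vector $q^\pi(w)$ is tight on all prefixes of $\pi$ and vanishes outside the support of $q$. It therefore lies in the smallest face that contains $q$. If $q\ne q^\pi(w)$, follow the ray from $q^\pi(w)$ through $q$ to its last point in the polytope. That point lies in a face of smaller dimension, and induction gives the decomposition. Along the ray the order of the ratios changes $O(|\cO_r|^2)$ times. Hence nonnegativity and $O(|\cO_r|^3)$ prefixes determine the last point.
\end{proof}

\head{Part (i)} Consider a feasible solution of $\FP$, and let $q_o$ be its offer probabilities. They satisfy \eqref{eq:subset} and $z\le q$, and $u_o\le q_oR_o(p_o)$ by the definition of $R_o$. Conversely, take a feasible solution of $\CP$ with finite value. Lemma~\ref{lem:lists} supplies lists that realize $q$, and Lemma~\ref{lem:R} supplies prices that realize $p_o$ and $R_o(p_o)$. This gives a solution of $\FP$ with the same $a,y,z$ and the same value.

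Cancelling a cycle of $y$ preserves feasibility and does not raise costs. An acyclic $y$ decomposes into paths fed by timed transitions and dispatches. So we may impose $y_m\le Y:=2+\sum_r\lambda_r+\sum_{s,s'}\mu_{ss'}$, which makes the feasible set compact. The set contains a point of value zero, namely $y=q=z=0$ with $a$ stationary for the timed transitions. The objective is upper semicontinuous by Lemma~\ref{lem:R}, so the optimum is attained.

\head{Part (ii)} Put $c=1/(2+2\kappa)$. Consider the Markov chain that has the timed rates, rate $1$ on each move, and rate $\lambda_oc\kappa_o/2$ on each option. It is irreducible. Let $a$ be its stationary distribution, and set $y_m=a_{s(m)}$, $q=cw$ and $z=q/2$. Then \eqref{eq:balance} and \eqref{eq:mass} hold. Since $w(T)\le\kappa$,
\[
1-e^{-w(T)}\ge \frac{w(T)}{1+w(T)}\ge2q(T).
\]
By Cramer's rule each $a_s$ is at least $2^{-L}$, where $L$ denotes a polynomial in the size that may change from line to line. So, within the affine space of the equality constraints, the feasible set contains a ball of radius $2^{-L}$ on which all $p_o\le3/4$. The objective is at least $-2^L$ on this ball, and $\gamma^*\le2^L$ by concavity of $R_o$. Shrinking the ball toward an optimal point gives an open ball of radius $\eta2^{-L}$ whose points are strictly feasible and $\eta$-optimal.

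Run the central-cut ellipsoid method in the affine space, starting from a ball of radius $2^L$. If the center is not strictly feasible, cut with the gradient of a violated or tight inequality, ignoring $T=\varnothing$. The proof of Lemma~\ref{lem:lists} shows that among the constraints \eqref{eq:subset} only prefixes need to be checked. Otherwise, record the center and cut with a supergradient of the objective. Every cut keeps the small ball until an $\eta$-optimal center has been recorded. In dimension $d$, each step multiplies the volume by at most $e^{-1/(2d+2)}$ \citep[Chapter~3]{GLS}. Thus the best center recorded in polynomially many steps is $\eta$-optimal. Lemma~\ref{lem:lists} gives its lists.

\head{Part (iii)} Fix a policy and a horizon $\tau$. Let $a$ be the time average of $\E n/N$. Let $N\tau y_m$, $N\tau\lambda_oq_o$ and $N\tau\lambda_oz_o$ be the expected numbers of moves, offers and acceptances. Since arrivals are Poisson, $q(T)$ is at most the time average of $\E[1-e^{-W(T)}]$. Jensen's inequality then gives \eqref{eq:subset}. Pooling all offers of $o$ into one random price shows that the expected fares from $o$ are at most $N\tau\lambda_oq_oR_o(p_o)$. The left side of \eqref{eq:balance} equals $\E[n(\tau)-n(0)]/(N\tau)$, which tends to zero. After cycles are cancelled, these vectors are bounded as $\tau\to\infty$. Every limit point is feasible for $\CP$, and upper semicontinuity gives the bound. \qed

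\subsection{Proof of Theorem \ref{thm:near}}

The idea is to reassign every offer to the nearest car. Take an optimal solution of $\CP'$, which exists by compactness. Fix $(i,j)$ and drop these indices. Let $\hat q$ be the vector defined by \eqref{eq:tight}. Extend $q$ and $\hat q$ to probability distributions by adding a class $\infty$, and put $p_\infty=0$. The constraints of $\CP'$ say that $\hat q$ is stochastically smaller than $q$. So there is a coupling $(c_{lk})$ of $\hat q$ and $q$ supported on $l\le k$.

Set $\hat z_l=\sum_kc_{lk}p_k$, so that $\sum_l\hat z_l=\sum_kz_k$. For $l\le k$ we have $R_l\ge R_k$: a price $x$ for class $k$ is imitated in class $l$ by quoting it with probability $P_k(x)/P_l(x)$. For finite $l$, concavity gives
\begin{equation}\label{eq:rearrange}
\hat q_lR_l(\hat z_l/\hat q_l)\ \ge\ \sum_{k<\infty}c_{lk}R_l(p_k)\ \ge\ \sum_{k<\infty}c_{lk}R_k(p_k).
\end{equation}
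Replace $(q,z)$ by $(\hat q,\hat z)$ for all $(i,j)$, and set the en-route masses to $\lambda_{ij}\hat z_l/\nu_l$. Fares do not fall, costs do not rise, and flows between zones are unchanged. Each pair releases the mass
\[
\lambda_{ij}\sum_{l\le k<\infty}c_{lk}p_k(1/\nu_k-1/\nu_l)\ge0 .
\]
Add the released mass to an idle state. This only relaxes \eqref{eq:subset}, so the new solution is feasible for $\CP$. It is therefore optimal for both programs.

Now start from an optimal solution with the largest total idle mass. Then no mass is released, and the new solution satisfies \eqref{eq:tight}. The single list $(1,\dots,K_i)$ implements it.

For the original model, we first show that any optimal solution has $z_o>0$ whenever $q_o>0$. If not, multiply the solution by $1-C\tau$, set $z_o=\tau$, and return the added flow to its origin along a repositioning path. Choose $C$ so that the added mass is $C\tau$. For small $\tau$ the result is feasible, by concavity of $1-e^{-w}$. The objective gains $(\lambda_o/\beta_o)\tau\ln(1/\tau)-O(\tau)>0$, a contradiction. Also $p_o<1$, because $R_o(1)=-\infty$.

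Apply the reassignment to an arbitrary optimal solution. Both inequalities in \eqref{eq:rearrange} must be equalities, and $\hat z_l>0$ whenever $\hat q_l>0$. Suppose that $l$ is finite and $c_{lk}>0$. Strict concavity gives $p_k=\hat z_l/\hat q_l>0$, so $k$ is finite. Since $R_l(p)>R_k(p)$ for $k>l$ and $0<p<1$, we get $k=l$. Hence $q=\hat q$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

Optimality is used only through the following property:
\begin{equation}\label{eq:O}
R_o(p)\le R_o(p_o)\qquad\text{for }0\le p\le p_o .
\end{equation}
It holds under (E), since otherwise we could lower $z_o$ to $q_op$, replace the lost flow by empty runs, and earn more. In particular $v_o\ge0$.

We first reduce the theorem to a statement about a multinomial vector.

\begin{lemma}\label{lem:indep}
With admissible offer rules, the cars are independent stationary copies of the reference chain. At each time, $n$ is multinomial with parameters $(N,a)$. The expected cost rate is at most $N(G-\gamma^*)$.
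\end{lemma}

\begin{proof}
The transition rates of each car are those of the reference chain, whatever the states of the other cars, and cars jump one at a time. This gives independence.

A car with distribution $a$ makes timed transitions and departures at the rates in \eqref{eq:balance}. By induction along a topological order of the support of $y$, it enters $s$ at rate $I_s$ and makes move $m$ at rate $y_m$. It thus comes to rest in $s$ at rate $I_s-\sum_{m:s(m)=s}y_m$. By \eqref{eq:balance}, this equals the rate of timed transitions and departures from $s$. So $a$ is stationary. Finally, a departure along $o$ costs at most $\phi_o$, with or without a passenger.
\end{proof}

It remains to compare the fare rate with $NG$. Let $\E_o$ denote expectation when one car is placed in $s(o)$ and the other $N-1$ are independent with distribution $a$. By symmetry, for any function $F$,
\begin{equation}\label{eq:palm}
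\E\big[(W_o/w_o)F(n)\big]=\E_oF(n).
\end{equation}
Fix a list $\pi$ of options with $w_o>0$. For $o$ on the list, write $W(T_o)+\vartheta_oW_o=\sum_s\xi_o(s)n_s$, where
\[
\xi_o(s)=\frac1N\Big(\sum_{o'\in T_o:\,s(o')=s}\kappa_{o'}+\vartheta_o\kappa_o\one[s=s(o)]\Big).
\]
Put $\xi_o=\xi_o(s(o))$ and $\bar\xi_o=\max_s\xi_o(s)$, so that $0\le\xi_o\le\bar\xi_o\le\eps$.

\begin{lemma}\label{lem:moments}
\begin{enumerate}
\item[(a)] $q_o^\pi(W)\ge q_o^\pi(w)(W_o/w_o)e^{-D_o}$.
\item[(b)] $\E_oD_o\le\xi_o$, \ $\operatorname{Var}_oD_o\le\bar\xi_o\zeta_o$, \ and \ $\E_oD_o^2\le\bar\xi_o\zeta_o+\xi_o^2$.
\item[(c)] With weights proportional to $q_o^\pi(w)$, the averages of $\zeta_o$, $\zeta_o^2$ and $\xi_o$ over the list are at most $1$, $2$ and $\eps/2$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $q^\pi_o(W)=W_o\int_0^1e^{-W(T_o)-\theta W_o}\,d\theta$. This equals $q^\pi_o(w)W_o/w_o$ times the mean of
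\[
\exp\big(w(T_o)-W(T_o)+\theta(w_o-W_o)\big)
\]
under the density that defines $\vartheta_o$. Apply Jensen's inequality.

(b) For a car in a random state $s$ with distribution $a$, the variable $\xi_o(s)$ lies in $[0,\bar\xi_o]$ and has mean $\zeta_o/N$. Therefore $\E_oD_o=\xi_o-\zeta_o/N$ and $\operatorname{Var}_oD_o\le(N-1)\bar\xi_o\zeta_o/N$. Also $(\E_oD_o)^2\le\xi_o^2+\bar\xi_o\zeta_o/N$. Add the last two bounds.

(c) Place consecutive intervals $J_o$ of lengths $w_o$ on the half-line, starting at $0$, in the order of the list. Let $X$ be exponential with mean one. Then $q_o^\pi(w)=\mathbb P(X\in J_o)$ and $\zeta_o=\E[X\mid X\in J_o]$. Conditioning $X$ to lie in an initial interval lowers its moments. With Jensen's inequality this gives the first two bounds.

For the third, condition on $X$ lying in the union of the $J_o$ with $s(o)=s$. This union has length at most $\kappa a_s$. Let $U$ be the length of its part to the left of $X$. Then $U$ has a nonincreasing density, so its mean is at most $\kappa a_s/2$. Finally, $\xi_o=\E[U\mid X\in J_o]/(Na_s)$.
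\end{proof}

\begin{lemma}\label{lem:sqrt}
Under \eqref{eq:O}, the rule for arbitrary demand has fare rate at least $(1-\sqrt\eps)NG$.
\end{lemma}

\begin{proof}
Since $v\ge0$, we may assume $\eps\le1$. The function $T\mapsto1-e^{-W(T)}$ is nondecreasing and submodular, so $\cQ_r(W)$ is a polymatroid. We use two facts from \citet{Edmonds}. Imposing nonnegative upper bounds on the coordinates of a polymatroid gives a polymatroid. The greedy vector of a polymatroid maximizes the coordinate sum over every initial segment of its order. Hence $q'$ maximizes $q'(T)$ over \eqref{eq:box} for each level set $T=\{o\in\cO_r:v_o>\theta\}$.

Fix such a set. By Lemma~\ref{lem:lists}, the restriction of $q$ to $T$ equals $\sum_\pi c_\pi q^\pi(w)$ for some probabilities $c_\pi$ on lists within $T$. Let $D_o^\pi$ denote \eqref{eq:D} for the list $\pi$. By Lemma~\ref{lem:moments}(a), the vector with coordinates
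\[
\sum_{\pi\ni o} c_\pi\,q_o^\pi(w)\,(W_o/w_o)\min\{1,e^{-D_o^\pi}\}
\]
belongs to \eqref{eq:box}. For each list, Lemma~\ref{lem:moments}(b) gives
\[
1-\E_o\min\{1,e^{-D_o}\}\le\E_oD_o^+\le(\E_oD_o)^++\tfrac12\E_o|D_o-\E_oD_o|\le\xi_o+\tfrac12\sqrt{\eps\zeta_o}.
\]
By Lemma~\ref{lem:moments}(c), the weighted average of the right side is at most $(\eps+\sqrt\eps)/2\le\sqrt\eps$. With \eqref{eq:palm} we obtain $\E q'(T)\ge(1-\sqrt\eps)q(T)$. Integrate over $\theta>0$, multiply by $N\lambda_r$, and sum over $r$.
\end{proof}

Lemmas~\ref{lem:indep} and~\ref{lem:sqrt} prove part (i). For part (ii), we show that the fare per departure is bounded below by a quadratic in $D_o$. Fix an option with $0<p<1$ and drop its index. Put $h=1-p$, $d=h/2$ and $b=1/(\beta h)$. For $u\le d$, let $x(u)$ be the price with acceptance probability $pe^u$, and let $x=x(0)$. By \eqref{eq:palm}, the expected fare per request from this option, given the list $\pi$, is
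\begin{equation}\label{eq:fare}
q_o^\pi(w)\,p\,\E_of(D_o),\qquad\text{where }f(D):=x(\min\{D,d\})\,e^{-(D-d)^+}.
\end{equation}

\begin{lemma}\label{lem:quad}
Let $B=\max\{b,x\}$. Then $f(D)\ge x-bD-BD^2/h$ for all $D\in\mathbb R$. Under \eqref{eq:O} we also have $B=x$, $1/h\le A$, and $f>0$.
\end{lemma}

\begin{proof}
We have $x'(u)=-1/(\beta(1-pe^u))$, so $x'(0)=-b$. For $u\le0$, we have $|x''(u)|\le b/h$. For $0\le u\le d$, we have $pe^u\le p/(1-u)\le p+u$, and so
\[
-x'(u)\le\frac b{1-u/h}\le b(1+2u/h).
\]
In both cases $x(u)\ge x-bu-bu^2/h$, which proves the claim for $D\le d$. For $D>d$, use $x(d)\le B$ and $D+d\ge h$ to obtain
\[
f(D)\ge x(d)-B(D-d)\ge x-bd-\frac{bd^2}h-\frac{B(D^2-d^2)}h\ge x-bD-\frac{BD^2}h .
\]

Property \eqref{eq:O} gives $0\le R'(p)=x-b$. That is, $1/h\le\alpha-\ln(p/h)$. Hence $1/h\le\alpha$ if $p\ge1/2$, and $1/h\le2$ otherwise. Finally $x(u)\ge x(d)\ge x(1-3d/2)>0$ for $u\le d$.
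\end{proof}

By Lemmas~\ref{lem:moments}(b) and~\ref{lem:quad}, the fare \eqref{eq:fare} falls short of its fluid value $q_o^\pi(w)v_o$ by at most
\begin{equation}\label{eq:loss}
q_o^\pi(w)\,v_o\min\{1,\ell_o\},\qquad\text{where }\ell_o:=\xi_o+A(\bar\xi_o\zeta_o+\xi_o^2).
\end{equation}
Options with $p_o=0$ contribute no shortfall. If $\eps\le1$, the weighted average of $\ell_o$ is at most $\eps/2+A\eps+A\eps^2/2\le2A\eps$, by Lemma~\ref{lem:moments}(c). If $\eps>1$, then $1\le2A\eps$. In both cases the shortfall per request of type $r$ is at most $2A\eps\max_{o\in\cO_r}v_o$. Multiply by $N\lambda_r$, sum over $r$, and apply Lemma~\ref{lem:indep}. \qed

\subsection{Proof of Theorem \ref{thm:finite-near}}

Fix an optimal solution that satisfies \eqref{eq:tight}. Under (E$'$) it satisfies \eqref{eq:O}. Otherwise we could lower $z_{ijk}$, carry the lost flow by repositioning if $i\ne j$, and add the released mass to an idle state.

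The \emph{virtual system} has the same data, but it allows a free choice among available classes and allows empty runs at cost $\phi_o$. We operate it by the policy of Section~\ref{sec:policy}, built from the fixed solution. The logit rule uses the single list $(1,\dots,K_i)$. Lemmas~\ref{lem:indep}--\ref{lem:quad} apply, because they use only feasibility and, where stated, \eqref{eq:O}.

We first show that the real system can keep up with the virtual one.

\begin{lemma}\label{lem:twins}
A nearest-car policy can simulate the virtual system while paying no more in costs. Under (E$'$) it collects every virtual fare. Without (E$'$), it misses only the fares that a virtual car earns between starting an empty run from a zone and next coming to rest in the idle state of that zone.
\end{lemma}

\begin{proof}
Pair each real car with a virtual twin that starts in the same state. Call a pair \emph{attached} if both are idle in the same zone, or both are making the same trip, or the car waits idle at the end of the twin's current trip. All pairs are attached initially.

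\emph{Requests.} Suppose that zone $i$ has $n_i>0$ idle twins, of which $n_i'$ are attached. It then has $\hat n_i\ge n_i'$ idle real cars. Let $q'_k$ be the virtual offer probabilities for type $(i,j)$, and put $q''_k=q'_kn_i'/n_i$. With $c_k=\omega\delta_k^2/(\sigma_iN)$, concavity gives
\[
\sum_{l\le k}q''_l\le\frac{n_i'}{n_i}(1-e^{-c_kn_i})\le1-e^{-c_kn_i'}\le1-e^{-c_k\hat n_i}.
\]
The right side is the distribution function of the nearest real class. So, on seeing the real class $l$, the platform can draw a virtual class $k\ge l$, or no offer, in such a way that $k$ has probability $q''_k$. It draws the virtual price $x$ and quotes it with probability $P_{ijk}(x)/P_{ijl}(x)$. In all other cases, including $n_i=0$, it declines.

On acceptance it dispatches a uniformly chosen attached idle twin. The model records only counts, so the dispatched real car can be labelled as the partner of that twin. Each attached twin thus receives rides and fares at exactly its virtual rates. The activity of all other twins, and the start of every empty run, is generated by private randomization.

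\emph{Travel times.} On such a ride, the twin's en-route time is $\nu_l/\nu_k\ge1$ times that of the car, and its on-trip time equals that of the car. Attached pairs reposition together, and they complete together any trip in progress at time zero.

Under (E$'$), when a twin starts an empty run from $i$ to $j\ne i$, its car repositions to $j$. The twin's en-route time is drawn privately, and its on-trip time is $\widetilde\mu_{ij}/\mu_{ij}\ge1$ times the car's travel time. If $j=i$, the car stays idle and both times are drawn privately. Every pair then remains attached. Without (E$'$), the car stays idle in $i$, and the pair is detached until the twin next comes to rest there.

Each real travel time ends no later than the virtual time derived from it, so the policy does not anticipate. The virtual travel times are independent exponential variables with the correct rates. Departure rates are the prescribed functions of the virtual configuration, whatever the real configuration. Hence the twins have the law of the virtual system. The claims about fares and costs follow from the construction.
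\end{proof}

\head{Parts (i) and (ii)} Part (i) follows from Lemmas~\ref{lem:indep}, \ref{lem:sqrt} and~\ref{lem:twins}.

For (ii), fix $(i,j)$ with $a_i>0$. We claim that $p_k\ge p_{k+1}$. Otherwise $R_k'(p_k)>R_{k+1}'(p_{k+1})$, by strict concavity and $\alpha_k>\alpha_{k+1}$. Shifting a little of $z_{k+1}$ to $z_k$, and making the released mass idle, would then raise the profit. By \eqref{eq:O},
\[
v_k\ge R_k(p_{k+1})\ge v_{k+1}.
\]
All options of this type draw on the same state, so $\xi_k=\bar\xi_k=\zeta_k/(Na_i)$. Thus $\ell_k$ in \eqref{eq:loss} increases with $k$. By Chebyshev's sum inequality, $\sum_kq_kv_k\ell_k\le\bar\ell\sum_kq_kv_k$, where $\bar\ell$ is the weighted average of the $\ell_k$.

Apply Lemma~\ref{lem:moments}(c), whose proof allows $\kappa^{(i)}$ in place of $\kappa$ for this type. It gives
\[
\bar\ell\le\frac{2A\kappa^{(i)}}N\quad\text{if }\kappa^{(i)}\le N,\qquad\quad
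\bar\ell\le\frac{1+2A}{Na_i}+\frac{2A}{(Na_i)^2}\le\frac{5A}{Na_i}\quad\text{if }Na_i\ge1 .
\]
If either condition fails, the corresponding bound exceeds one, and by \eqref{eq:loss} it still bounds the relative shortfall. Multiplying by $NG_i$ and summing over zones proves (ii).

\head{Part (iii)} Since $\zeta_o\le\kappa$, Lemma~\ref{lem:moments}(b) gives $\E_oD_o\le\kappa/N$ and $\E_oD_o^2\le2\kappa^2/N$. By \eqref{eq:fare} and the first assertion of Lemma~\ref{lem:quad}, the virtual system earns at least $N\gamma^*-O(1)$. With $d_o=(1-p_o)/2$, its total rate of empty runs is
\[
N\sum_o\lambda_oz_o\,\E_o\big[1-e^{-(D_o-d_o)^+}\big]\le N\sum_o\lambda_oz_o\frac{\E_oD_o^2}{4d_o}=O(1).
\]
After starting an empty run from $i$, a twin continues as the reference chain, which does not depend on $N$. State $i$ is recurrent because $a_i>0$. So the expected number of departures before the twin next rests in $i$ is bounded. Fares are bounded as well, because $D_o\ge-\kappa$. The real system therefore misses fares at rate $O(1)$, by Lemma~\ref{lem:twins}.

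\head{Stationary Policies} The logit policy uses acceptance probabilities of at most some $\bar p<1$. Consider the original model with acceptance probabilities $p_o\in[0,\bar p]$ as controls. Let $F(n,p)$ be its profit rate and $\mathcal L_p$ its generator. The state space is finite, the action sets are compact, and rewards and rates are continuous. Every configuration can be reached from every other under some policy. Under these conditions the average-reward optimality equation of the uniformized process has a solution $(g,H)$ with constant gain \citep{Bather}. Here it reads
\[
\max\Big\{\max_p\big[F(n,p)+\mathcal L_pH(n)\big]-g,\ \ \max_{m:\,n_{s(m)}>0}\big[H(n-\one_{s(m)}+\one_{t(m)})-\psi_m\big]-H(n)\Big\}=0 .
\]
By Dynkin's formula, and because random prices earn at most $R_o$, our policy earns at most $g$. Now consider the stationary policy that makes maximizing moves until the first term is zero, and then uses a maximizing $p$. The moves terminate, since each reduces the number of idle cars. This policy earns $g$ from every initial configuration. Its prices are finite because $R_o'(0+)=\infty$. \qed

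\subsection{Proof of Theorem \ref{thm:limits}}

In (i) and (ii), fix any policy. Let $\avg{\cdot}$ denote the limit of expected time averages, along a sequence of horizons on which all the averages below converge. The positive constants $c$ and $C$ depend on neither $N$ nor the policy.

\head{Part (i)} There are states $1$ and $2$, a timed transition $2\to1$ of rate $1/4$, and a move $1\to2$. All costs are zero. Put $k=4\ln4$ and $h=3k/2$. There is one request type, with $\lambda=1$ and two options of weight $k$. Option $1$ takes a car from state $1$ to itself and has willingness to pay $2$. Option $2$ takes a car from state $1$ to state $2$ and has willingness to pay $1+h$. Define
\[
F(x)=2-e^{-kx}-e^{-2kx}+\frac{h(1-x)}4,\qquad b(x)=\frac{1-x}4-e^{-kx}+e^{-2kx}.
\]
Then $F$ is strongly concave on $[0,1]$ and $F'(1/4)=0$. Also $b(1/4)=0$ and $b'(1/4)=(k-2)/8>0$. The list $(1,2)$, with $a_1=1/4$ and prices $2$ and $1+h$, is feasible for $\FP$. It shows that $\gamma^*\ge F(1/4)$.

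Let $X=n_1/N$ and $\Delta=X-1/4$. Let $Z_1,Z_2$ be the current probabilities of serving a request through each option, and let $y$ be the average rate of moves per car. The slacks
\[
S_1=1-e^{-kX}-Z_1,\qquad S_2=1-e^{-2kX}-Z_1-Z_2
\]
are nonnegative. Put $S=S_1+S_2$. Flow balance gives $\avg{Z_2}+y=\avg{1-X}/4$. So the profit per car is at most
\begin{equation}\label{eq:gap}
\avg{2Z_1+(1+h)Z_2}=\avg{F(X)-S}-hy\le\gamma^*-c\big(\avg{\Delta^2+S}+y\big).
\end{equation}

Let $\Phi(\Delta)=(\Delta^2+1/N)^{1/2}$, a convex function with $|\Phi'|\le1$. Apart from moves, $X$ has drift $b(X)-S_1+S_2$. The drift of $\Phi$ is therefore at least
\[
b'(1/4)\,\Delta^2/\Phi(\Delta)-C\Delta^2-S,
\]
plus the Taylor remainders of the jumps weighted by their rates, which are nonnegative.

If $|\Delta|\ge N^{-1/2}$, the first term is at least $cN^{-1/2}$. Otherwise $X\le3/4$, so upward jumps occur at rate at least $N/16$. Each has remainder at least $cN^{-3/2}$, because $\Phi''\ge5^{-3/2}\sqrt N$ on $[-2N^{-1/2},2N^{-1/2}]$. In both cases the drift is at least $cN^{-1/2}-C\Delta^2-S$. A move changes $\Phi$ by at most $1/N$, and $\Phi$ is bounded. Hence
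\[
cN^{-1/2}\le C\avg{\Delta^2}+\avg S+y .
\]
Together with \eqref{eq:gap}, this proves (i).

\head{Part (ii)} Take one zone, one class, no repositioning, zero costs, and $\lambda=\nu=\mu=\kappa=\alpha=\beta=1$. Put $q(a)=1-e^{-a}$ and $U(a,z)=q(a)R(z/q(a))$. The fluid problem maximizes the concave function $U$ subject to $a+2z=1$. Its value is positive, so its optimum has $0<z^*<q(a^*)$. With $p=z^*/q(a^*)$, the Hessian there is the quadratic form
\[
(u_1,u_2)\mapsto\frac{R''(p)}{q}\,(u_2-pq'u_1)^2+\frac p{1-p}\,q''u_1^2,
\]
which is negative definite. The gradient there is $h(1,2)$ for some $h$. Since $U$ is concave on a bounded domain,
\[
U(a,z)\le\gamma^*+h(a+2z-1)-c\big((a-a^*)^2+(z-z^*)^2\big).
\]

Let $X_a,X_d,X_f$ be the fractions of cars that are idle, en route and on trip. Let $Z$ be the current probability of serving a request. Write $\Delta_a,\Delta_d,\Delta_f,\Delta_z$ for the deviations of these four quantities from $a^*,z^*,z^*,z^*$, and put $\Theta=\avg{\Delta_a^2+\Delta_z^2}$. Flow balance gives $\avg{X_d}=\avg{X_f}=\avg Z$, so $\avg{X_a+2Z}=1$. The profit is thus at most $N\gamma^*-cN\Theta$.

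The average drifts of $\Delta_d^2$ and $\Delta_a^2$ vanish, and $\Delta_f=-\Delta_a-\Delta_d$. Therefore
\[
\avg{\Delta_d^2}=\avg{\Delta_d\Delta_z}+\avg Z/N,\qquad \avg Z/N=\avg{\Delta_a(\Delta_a+\Delta_d+\Delta_z)} .
\]
The first identity gives $\avg{\Delta_d^2}\le\Theta+2/N$. The second, with the Cauchy--Schwarz inequality, gives
\[
z^*-\sqrt\Theta\le\avg Z\le2N\Theta+\sqrt{N\Theta(N\Theta+2)} .
\]
So $N\Theta$ is bounded below by a positive constant.

\head{Part (iii)} We reduce from the maximum cut problem in unweighted graphs, which is NP-hard \citep{GJS}. Take a graph with $h\ge2$ vertices and maximum cut size $C^*\ge1$. The car states are the vertices, with a move between every ordered pair, no timed transitions, and no costs.

For each ordered pair $(s,s')$ of adjacent vertices, create a request type with $\lambda=1$ and two options of weight $h^3$. The first on the prescribed list takes a car from $s$ to $s$ and has willingness to pay $0$. The second takes a car from $s'$ to $s'$ and has willingness to pay $1$.

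Every distribution $a$ is feasible. With $\chi_s=1-e^{-h^3a_s}$, the best prices earn $\sum_{(s,s')}(1-\chi_s)\chi_{s'}$. This is the expected size of the cut that selects each vertex $s$ independently with probability $\chi_s$, so it is at most $C^*$. The uniform distribution on one side of a maximum cut earns at least $(1-e^{-h^2})C^*>C^*-1/2$. Thus an estimate of the value to within $1/4$ determines $C^*$. \qed

\end{document}
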